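\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Time-Space Tradeoff for Deterministic Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the running time of deterministic wait-free renaming depends on the amount of shared memory.
At most $k$ asynchronous processes with original names in $[N]$ are to choose distinct names in $[M]$, once, using $r$ multi-writer read-write registers.
All four parameters are known.
Let $d=\max\{2,\log_r N\}$.
We show that for each fixed $\eps>0$ there is a constant $C$ such that, if $Ck\le M\le\sqrt N$ and $r\ge Ck^{2+\eps}$, then the optimal worst-case number of local steps is
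\[
\Theta\Bigl(\min\Bigl\{k,\ \log\frac{\log N}{\log M}+\frac{d\log k}{\log d}\Bigr\}\Bigr).
\]
The lower bound strengthens that of Chlebus and Kowalski, which is $\Omega(\min\{k,d\})$ in this range.
The upper bound shows that memory can speed up renaming exponentially.
For example, if $N=2^{\sqrt k}$ and $M=Ck$, then the optimum is $\Theta(\sqrt k/\log k)$ with $k^3$ registers and $\Theta(\log k)$ with $\sqrt N$ registers.
We also give an algorithm for unbounded original names that assigns $\cO(k)$ names in $\cO(k)$ steps with $\cO(k^{1+\eps})$ registers.
The algorithms use expanders obtained by the probabilistic method.
\end{abstract}

\section{Introduction}

We consider asynchronous processes that may crash and that communicate by reading and writing shared registers.
In the Renaming problem, at most $k$ processes start with distinct original names in $[N]=\{1,\ldots,N\}$, and each of them has to acquire a new name in $[M]$ that no other process acquires.
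We study deterministic wait-free algorithms for the one-time problem, in which names are never released.
Time is measured in \emph{local steps}, that is, by the largest number of reads and writes performed by one process.
Let $T(k,N,M,r)$ be the least number of local steps achievable with $r$ registers when all four parameters are known.

Chlebus and Kowalski~\cite{CK} proved a lower bound that involves all these parameters:
\begin{equation}
\label{eq:CK}
T(k,N,M,r)\ \ge\ 1+\min\Bigl\{k-2,\ \Bigl\lfloor\log_{2r}\frac{N}{M+k-1}\Bigr\rfloor\Bigr\}.
\end{equation}
They also gave an algorithm with $M=\cO(k)$ that takes $\cO(\log k\,(\log N+\log k\log^*\frac Nk))$ steps and uses $\cO(k\log\frac Nk)$ registers.

The bound~\eqref{eq:CK} weakens as $r$ grows, and it is a constant when $r=N^{\Omega(1)}$.
This could be an artifact of the proof, or it could mean that registers help.
We ask how much time can be saved by giving the processes more memory.

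\paragraph{Contributions of this paper.}
We determine $T$ up to a constant factor in a wide range of the parameters.
We write $\lg$ for the logarithm to the base $2$, and set
\[
d=\max\Bigl\{2,\frac{\lg N}{\lg r}\Bigr\},
\qquad
\Phi(k,N,M,r)=\min\Bigl\{k,\ \lg\frac{\lg N}{\lg M}+\frac{d\lg k}{\lg d}\Bigr\}.
\]
Thus $d$ is the length of an original name measured in register addresses.

\begin{theorem}
\label{thm:main}
For each $\eps>0$ there is a constant $C$ such that, whenever $k\ge2$, $Ck\le M\le\sqrt N$ and $r\ge Ck^{2+\eps}$, we have $T(k,N,M,r)=\Theta(\Phi(k,N,M,r))$.
The implied constants depend only on~$\eps$.
\end{theorem}

The lower bound needs only $k\le M\le\sqrt N$ and $r\ge k$, and it allows registers of unbounded size.
A register of our algorithms stores one original name or one bit.
As in~\cite{CK}, the code of the algorithms includes graphs whose existence is proved by the probabilistic method.

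Suppose that $M=Ck$, that $k$ is large, and that $N\ge k^6$.
With $k^3$ registers the optimum is $\Theta(\min\{k,\log N/\log\log_k N\})$.
With $\sqrt N$ registers it is $\Theta(\min\{k,\log k+\log\log N\})$, and further memory saves at most a constant factor.
For instance, if $N=k^{\lg k}$ and $r=k^3$, then the bounds of~\cite{CK} are $\Omega(\log k)$ and $\cO(\log^3k)$.
The true complexity is $\Theta(\log^2k/\log\log k)$, and it drops to $\Theta(\log k)$ for $r=\sqrt N$.

The term $d\log k/\log d$ says that $\Theta(d)$ steps are worth a factor of $d$ in contention.
Our algorithm divides the processes into classes, and every $\cO(d)$ steps shrink the class of each unnamed process by a factor of $d$.
There are exponentially many possible classes, so memory is allocated to them during the execution, at a constant amortized cost per step.
In the lower bound, an adversary advances many processes by $\Omega(d)$ steps, while the number of processes on which any one of them depends grows by a factor of at most $d$.
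The argument for~\eqref{eq:CK} uses up the original names in one such block of steps.
We schedule many copies of that argument side by side, so that enough names survive to repeat the block $\Omega(\log k/\log d)$ times.

The allocation of memory also gives an algorithm for known $k$ and unbounded original names that assigns $\cO(k)$ names in $\cO(k)$ steps with $\cO(k^{1+\eps})$ registers.
The least space previously achieved with $\cO(k)$ steps was, to our knowledge, $\cO(k^{3/2})$, by Aspnes~\cite{Aspnes}.

\paragraph{Related work.}
Renaming originates in the work of Attiya et al.~\cite{ABDPR}.
The smallest feasible range of new names was studied by Herlihy and Shavit~\cite{HS} and by Casta\~neda and Rajsbaum~\cite{CR}.
Moir and Anderson~\cite{MA} arranged splitters, which come from Lamport~\cite{Lamport}, in a grid that renames in $\cO(k)$ steps with $\cO(k^2)$ names and registers.
Chlebus and Kowalski~\cite{CK} reached $2k-1$ names in the same time and space.
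Alistarh et al.~\cite{AACGG} showed that deterministic adaptive renaming into a subexponential range takes $\Omega(k)$ steps when the original names are unbounded, and that randomized algorithms are exponentially faster.
Attiya, Fich and Kaplan~\cite{AFK} proved lower bounds on the resources needed by adaptive collect and related objects.

Our algorithms build on the idea from~\cite{CK} of competing for the neighbors of a name in a lossless expander~\cite{CRVW}.
A binary tree of splitters was used by Attiya, Fouren and Gafni~\cite{AFG}.
Charging a distinct competitor for each neighbor of an unserved set is familiar from on-line matching; see Musatov et al.~\cite{MRS}.
Our allocation of memory is a form of renaming for groups, in the sense of Gafni~\cite{Gafni}, and it uses a simple conflict detector; see Aspnes and Ellen~\cite{AE}.

Our main lower bound combines the pigeonhole argument of~\cite{CK} with two devices known from anonymous systems.
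These are the delayed writes of Fich, Herlihy and Shavit~\cite{FHS} and the ordering of registers by first writes of Aspnes and Ellen~\cite{AE}.
We also need two lower bounds that do not involve $r$, and both are adaptations of known arguments.
One is the doubling of knowledge in rounds, as in~\cite{AACGG,Jayanti}.
The other is the erasing technique of Kim and Anderson~\cite{KA}, which Attiya and Fouren~\cite{AF} used to bound adaptive algorithms at contention $\cO(\log\log N)$.
We prove both in the form that we need.

\section{Technical Preliminaries}

For a real $x\ge1$, let $[x]=\{1,\ldots,\lfloor x\rfloor\}$.
We assume $k\ge2$.
An algorithm assigns a deterministic program to each original name, and we identify a process with its original name.
Registers are atomic, have fixed initial values, and can be read and written by all processes.
The number $r$ counts all shared registers.
A step is one read or one write, and local computation is free.
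An algorithm has to be correct, and to obey its step bound, in the executions with at most $k$ participants.

Fix $\eps$, where we may assume $0<\eps\le1$.
Constants in the upper bounds depend only on $\eps$.
Define
\[
a=\lceil20/\eps\rceil,\qquad
\delta=2^{-a-2},\qquad
\Delta=6/\delta,\qquad
c=(4\Delta)^3\,2^{\Delta+3},\qquad
\ell=\Bigl\lfloor\frac{\lg(4k)}a\Bigr\rfloor+1 .
\]
The first four numbers are constants, and the last one satisfies
\begin{equation}
\label{eq:ell}
\ell=\Theta(\log k),\qquad 2^\ell=\cO(k^{\eps/20}),\qquad (4\delta)^\ell\cdot4k<1 .
\end{equation}

\paragraph{Splitters.}
A \emph{splitter}~\cite{Lamport,MA} is implemented with two registers.
A process may enter it once, and within four steps obtains one of the outcomes \texttt{stop}, \texttt{left} and \texttt{right}.
In any execution, at most one process obtains \texttt{stop}.
If some processes enter, then at least one of them does not obtain \texttt{left}, and at least one does not obtain \texttt{right}.
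Here a process that does not finish obtains no outcome.
In particular, a process that is the only one to enter can obtain only \texttt{stop}.

\paragraph{Graphs.}
We obtain all our expanders from one standard calculation.

\begin{lemma}
\label{lem:hash}
Let $U\ge K\ge1$ and $0<\eta<1$ be reals, and let $m$ and $D$ be positive integers such that $\eta D\ge1$ and $(m/K)^{\eta D}\ge2^{D+3}\,U/K$.
Then there are functions $h_1,\ldots,h_D\colon[U]\to[m]$ such that $\sum_{t=1}^D|h_t(X)|\ge(1-\eta)D|X|$ for every $X\subseteq[U]$ with $|X|\le K$.
\end{lemma}

\begin{proof}
Choose all values independently and uniformly.
Fix a set $X$ of size $x$, where $1\le x\le K$, and reveal the $Dx$ values on $X$ one by one.
Given the earlier values, the next one repeats a value of the same function with probability at most $x/m\le1$.
The inequality fails for $X$ only if there are more than $\eta Dx$ repetitions, which has probability at most $2^{Dx}(x/m)^{\eta Dx}$.
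So it fails for some set of size $x$ with probability at most
\[
\Bigl(\frac{eU}x\,2^D\Bigl(\frac xm\Bigr)^{\eta D}\Bigr)^x .
\]
Since $\eta D\ge1$, the base is nondecreasing in $x$, and at $x=K$ it is at most $e/8$.
Finally, $\sum_{x\ge1}(e/8)^x<1$.
\end{proof}

Call a triple of reals $(K,U,W)$ \emph{admissible} if $K\ge1$ and $cK\le W\le U\le W^2/K$.

\begin{lemma}
\label{lem:graph}
For each admissible triple $(K,U,W)$, there is a bipartite graph with inputs $[U]$ and outputs $[W]$ in which every input has degree $\Delta$, every output has degree at most $\lceil2\Delta U/W\rceil$, and every set $X$ of at most $K$ inputs has at least $(\Delta-3)|X|$ neighbors.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hash} with $D=\Delta$, $\eta=3/\Delta$ and $m=\lfloor W/(2\Delta)\rfloor\ge W/(4\Delta)$.
This is possible because
\[
\Bigl(\frac mK\Bigr)^3\ge\frac{c}{(4\Delta)^3}\Bigl(\frac WK\Bigr)^2\ge2^{\Delta+3}\,\frac UK .
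\]
Join each input $x$ to the $\Delta$ outputs $(t,h_t(x))$.
Let $B=\lceil2\Delta U/W\rceil$.
Replace each output of degree $z$ by $\lceil z/B\rceil$ outputs, and divide its edges among them so that each gets at most $B$.
No set of inputs loses neighbors, and there are at most $\Delta m+\Delta U/B\le W$ outputs.
\end{proof}

\paragraph{Filters.}
A \emph{$(K,U,W)$-filter} is a shared object built on the graph of Lemma~\ref{lem:graph}.
A call has a \emph{key} $x\in[U]$.
It competes for the neighbors of $x$ in a fixed order and returns the first one that it wins.
If it wins none, then it \emph{fails}.
There are two versions.

In a \emph{simple filter}, each process makes at most one call, and different calls have different keys.
Every output has a splitter, and winning means obtaining \texttt{stop}.
A call takes $\cO(1)$ steps, and there are $\cO(W)$ registers.

In a \emph{group filter}, a process may call repeatedly, and calls may share a key.
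Every edge has a flag, which is initially clear and stays set once it is set.
To compete for an output $y$, a call with key $x$ sets the flag of the edge $xy$ and then reads the flags of the other edges at $y$.
It wins if they are all clear.
A call takes $\cO(U/W)$ steps, and there are $\cO(U)$ registers.
Calls with equal keys may have different results.

\begin{lemma}
\label{lem:filter}
In both versions, calls with different keys never return the same output.
If the set $X$ of the keys used in an execution has at most $K$ elements, then the failed calls have at most $\delta|X|$ distinct keys, and the successful calls return at most $4|X|$ distinct outputs.
\end{lemma}

\begin{proof}
A splitter has at most one winner.
If two calls with different keys compete for the same output of a group filter, then the one that writes later cannot find the flag of the other clear.
This proves the first claim.

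Call an output \emph{private} if it has exactly one neighbor in $X$, and \emph{contested} if it has more.
Let there be $u$ private and $v$ contested outputs.
We have $u+v\ge(\Delta-3)|X|$ and $u+2v\le\Delta|X|$.
Hence $v\le3|X|$ and $u\ge(\Delta-6)|X|$.
So at most $6|X|$ edges lead from $X$ to contested outputs, and at most $6|X|/\Delta=\delta|X|$ keys have no private neighbor.

A competition for a private output cannot be lost.
Therefore only a key without a private neighbor can fail.
Moreover, a returned output is either contested or the first private neighbor of some key, and there are at most $3|X|+|X|$ such outputs.
\end{proof}

\section{Renaming with Bounded Memory}

The algorithm reduces the range of names in three phases.
The first one goes from $N$ to $r$, the second from $r$ to either $M$ or a polynomial in $k$, and the third from a polynomial in $k$ to $\cO(k)$.
We begin with a construction used in the first two phases.

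\paragraph{Cascades of filters.}
Let the triples $(K,U_i,U_{i+1})$ be admissible for $0\le i<\ell$.
A \emph{cascade} has a separate filter $F_w$ for every word $w$ over $\{\texttt s,\texttt f\}$ in which each letter occurs fewer than $\ell$ times.
If $w$ has $i$ letters \texttt s, then $F_w$ is a $(K,U_i,U_{i+1})$-filter.

A call of the cascade starts with a key in $[U_0]$ and with $w$ empty, and repeatedly calls $F_w$ with its current key.
After a success, it adopts the returned output as its key and appends \texttt s to $w$.
After a failure, it keeps the key and appends \texttt f.
When $w$ has $\ell$ letters \texttt s, the call returns the pair made of $w$ and the current key.
When $w$ has $\ell$ letters \texttt f, the call \emph{aborts}.

All these words are shorter than $2\ell$, so there are fewer than $4^\ell$ of them.
We encode the results as integers in $[4^\ell U_\ell]$.
By Lemma~\ref{lem:filter} and induction on the length of $w$, two calls that start with different keys and reach the same word $w$ have different keys there.
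In particular, they never return the same result.

Our first cascade takes $\ell$ square roots of the range of names.
Let $A=c\,4^\ell$.

\begin{lemma}
\label{lem:root}
For every $\mu\ge1$, up to $k$ processes with distinct names in $[k\mu]$ can acquire distinct names in $[Ak\mu^{2^{-\ell}}]$ in $\cO(\ell)$ local steps, using $\cO(Ak\sqrt\mu)$ registers.
\end{lemma}

\begin{proof}
Use a cascade of simple filters with $K=k$ and $U_i=ck\mu^{2^{-i}}$.
The triples are admissible, as $U_{i+1}^2/k=cU_i$.
By Lemma~\ref{lem:filter}, at most $\delta^jk$ processes reach any given word with $j$ letters \texttt f.
Since $\delta^\ell k<1$, no call aborts.
Each of the fewer than $4^\ell$ filters has $\cO(k\sqrt\mu)$ registers.
\end{proof}

Our second cascade will allocate memory, and we call it the \emph{directory}.
Let $V=4ck\cdot16^\ell$.

\begin{lemma}
\label{lem:directory}
There is a cascade of group filters with keys in $[4^\ell V]$ and results in $[V]$ that takes $\cO(\ell)$ steps per call and uses $\cO(256^\ell k)$ registers.
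No call aborts in an execution in which the calls start with at most $4k$ distinct keys.
\end{lemma}

\begin{proof}
Let $K=4^\ell\cdot4k$ and $U_i=16^{\ell-i}cK$.
The triples are admissible because $c\ge16$, and we have $U_0=4^\ell V$ and $4^\ell U_\ell=V$.
Each filter takes $\cO(1)$ steps, since $U_i/U_{i+1}=16$, and it has $\cO(U_0)=\cO(64^\ell k)$ registers.

Consider a word with $i$ letters \texttt s and $j$ letters \texttt f.
By Lemma~\ref{lem:filter} and induction on its length, the calls that reach it have at most $4^i\delta^j\cdot4k\le K$ distinct current keys.
For $j=\ell$ this number is less than $1$, by~\eqref{eq:ell}.
\end{proof}

\paragraph{Renaming when the original names are long.}
Algorithm \textsc{Tree-Rename} is parameterized by functions $h_1,\ldots,h_D$ from the original names to $[m]$.
We extend this sequence periodically, by $h_{t+D}=h_t$.

A \emph{position} is a pair $(g,\sigma)$, where $g\in\{0,1,\ldots,V\}$ is a \emph{page} and $\sigma$ is a word over $\{\texttt{left},\texttt{right}\}$ of length less than $\ell$.
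Each position has $m$ splitters $S[g,\sigma,1],\ldots,S[g,\sigma,m]$, and the indices of all these splitters are the new names.
A process records its outcomes in $\sigma$.
After $\ell$ outcomes it obtains its next page from the directory, of which there is a single copy.
The keys it may use are $(V+1)2^\ell\le4^\ell V$ pairs, which we encode as integers in $[4^\ell V]$.
The pseudocode is in Figure~\ref{fig:tree}.
A process halts if its call of the directory aborts; we will show that this never happens.

\begin{figure}[ht]
\hrule\medskip
\textsf{algorithm} \textsc{Tree-Rename}
\medskip\hrule\medskip
\begin{enumerate}[nosep]
\item $g\leftarrow0$; \ $\sigma\leftarrow$ the empty word
\item \texttt{for} $t=1,2,3,\ldots$ \texttt{do}
\begin{enumerate}[nosep]
\item enter the splitter $S[g,\sigma,h_t(p)]$
\item \texttt{if} the outcome is \texttt{stop} \texttt{then return} $(g,\sigma,h_t(p))$
\item append the outcome to $\sigma$
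\item \texttt{if} $\sigma$ has length $\ell$ \texttt{then} \ $g\leftarrow\texttt{directory}(g,\sigma)$; \ $\sigma\leftarrow$ the empty word
\end{enumerate}
\end{enumerate}
\medskip\hrule
\caption{\label{fig:tree}The code of the process with original name $p$.
Both assignments in line (d) are conditional.}
\end{figure}

Fix an execution.
A process \emph{visits} the position $(g,\sigma)$ when it starts an iteration with these values.
Let $X_u$ be the set of the processes that visit a position $u$.

\begin{lemma}
\label{lem:shed}
The visited positions form a rooted tree, in which every process follows a downward path from the root.
If a position $v$ at depth $t$ is a child of $u$, then $X_v\subseteq X_u$ and
\begin{equation}
\label{eq:shed}
|X_u|\ \ge\ |X_v|+|h_t(X_v)| .
\end{equation}
\end{lemma}

\begin{proof}
The position with $g=0$ and $\sigma$ empty is visited only in the first iteration, and it is the root.
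Every other visited position $(g,\sigma)$ determines the position and the outcome of the preceding iteration.
This is clear when $\sigma$ is nonempty.
Otherwise $g$ was returned by the directory.
All calls that return $g$ have the same key, and this key records the preceding position and outcome.

Tracing backwards, we see that all visits to a position are preceded by the same sequence of positions and outcomes.
This gives the tree, and it shows that a position at depth $t-1$ is visited only in iteration $t$.
In particular, no process enters a splitter twice.

All processes in $X_v$ obtained the same outcome at $u$, say \texttt{left}.
For each $y\in h_t(X_v)$, the splitter number $y$ of $u$ was entered, so some process that entered it did not obtain \texttt{left}.
This process lies in $X_u\setminus X_v$, and $h_t$ maps it to $y$.
Different values of $y$ give different processes.
\end{proof}

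\begin{lemma}
\label{lem:tree}
For any functions $h_t$ and at most $k$ participants, \textsc{Tree-Rename} gives each nonfaulty process a unique name within $k$ iterations.
The first $t$ iterations of a process take $\cO(t)$ steps.
The numbers of new names and of registers are $\cO(k^{1+\eps/2}m)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:shed}, the set of a child is a proper subset of the set of its parent, so the depth of the tree is at most $k-1$.
The sets of siblings are disjoint.
Thus the sets $X_u$ of the visited positions are distinct and nonempty, and any two are nested or disjoint.
Such a family of subsets of a $k$-element set has at most $2k-1$ members.
This count does not assume that calls of the directory succeed.

A key submitted to the directory is determined by a visited position and one of two outcomes.
So fewer than $4k$ distinct keys are submitted, and no call aborts, by Lemma~\ref{lem:directory}.
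Hence a nonfaulty process obtains \texttt{stop} within $k$ iterations, and no other process does so at the same splitter.

A process calls the directory once per $\ell$ iterations, and a call takes $\cO(\ell)$ steps.
There are $\cO(32^\ell km)$ splitters, and the directory has $\cO(256^\ell k)$ registers.
Both numbers are $\cO(k^{1+\eps/2}m)$, by~\eqref{eq:ell}.
\end{proof}

When the functions $h_t$ expand, the tree is shallow.

\begin{lemma}
\label{lem:long}
Let $N\ge k$ and $r\ge Ck^{2+\eps}$, for a sufficiently large constant $C$.
There are functions $h_t$ for which \textsc{Tree-Rename} assigns names in $[r]$ in $\cO(d\log k/\log d)$ local steps, using at most $r/3$ registers.
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt r\,\rceil$ and $D=\lceil48d/\eps\rceil$.
Since $k^{1+\eps/2}\le\sqrt{r/C}$, Lemma~\ref{lem:tree} bounds the numbers of names and registers by $\cO(r/\sqrt C)$.
This is at most $r/3$ for large $C$.

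We have $m/k\ge\sqrt C\ge16$, and also $m/k\ge r^{1/2-1/(2+\eps)}\ge r^{\eps/6}$.
Therefore
\[
(m/k)^{D/2}\ \ge\ 16^{D/4}\,r^{\eps D/24}\ \ge\ 2^D r^{2d}\ \ge\ 2^{D+3}N .
\]
Lemma~\ref{lem:hash}, with $U=N$, $K=k$ and $\eta=1/2$, gives functions such that $\sum_{t=1}^D|h_t(X)|\ge D|X|/2$ whenever $|X|\le k$.

Let $X_0\supseteq X_1\supseteq\cdots$ be the sets along a downward path from the root.
Suppose that the path reaches a depth $t\ge D$.
Summing~\eqref{eq:shed} over $D$ consecutive edges, and using $X_t\subseteq X_i$ for $i\le t$, we get
\[
|X_{t-D}|\ \ge\ |X_t|+\sum_{i=t-D+1}^t|h_i(X_t)|\ \ge\ \Bigl(1+\frac D2\Bigr)|X_t|\ \ge\ d\,|X_t| .
\]
It follows that $d^{\lfloor t/D\rfloor}\le k$, so the depth of the tree is less than $D(1+\lg k/\lg d)$.
For $d\le k$, this is $\cO(d\log k/\log d)$.
For $d>k$, the depth is less than $k$, which is again $\cO(d\log k/\log d)$.
Lemma~\ref{lem:tree} turns the bound on the depth into a bound on steps.
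\end{proof}

\paragraph{Renaming when the original names are short.}
The last phase is an auxiliary algorithm \textsc{Pack}, for names in $[U]$, where $U\ge2k$.
It works in epochs, like \textsc{Compact-Rename} of~\cite{CK}, but a process that spends long in one epoch skips the remaining ones.

At the start of an epoch, the current names lie in $[k4^L]$.
Initially $L$ is the least integer with $k4^L\ge U$.
If $2^L<c$, then the current names become final.
Otherwise the epoch has simple $(K_j,k4^L,W_j)$-filters, where
\[
K_j=k/16^j,\qquad W_j=k2^L/4^j,\qquad 0\le j\le\lfloor\log_{16}k\rfloor .
\]
A process calls them in order of increasing $j$, with its current name as the key, until some filter $j$ returns an output $y$.
If $j\ge L$, then $(L,j,y)$ is its final name.
If $j<L$, then $(j,y)$, encoded as an integer, is its current name in the next epoch, whose parameter is $L'=\lceil(L+1)/2\rceil$.
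All possible final names are numbered consecutively in advance.

\begin{lemma}
\label{lem:pack}
Algorithm \textsc{Pack} gives up to $k$ processes distinct names in $[(c^2+1)k]$.
It takes $\cO(\log U)$ local steps and uses $\cO(\sqrt{kU})$ registers.
\end{lemma}

\begin{proof}
The triples are admissible, as $W_j/K_j=2^L4^j\ge c$ and $W_j^2/K_j=k4^L$.
Since $\delta\le1/16$, Lemma~\ref{lem:filter} shows that at most $K_j$ processes call filter $j$, and that none fails in the last filter.
The pairs $(j,y)$ obtained are distinct, and there are at most $\sum_jW_j\le2k2^L\le k4^{L'}$ possible pairs.

An epoch is performed only for $L\ge4$, and then $L'\le3L/4$.
It contributes at most $\sum_{j\ge L}W_j\le2k2^{-L}$ final names, so all the epochs contribute at most $k$.
At most $c^2k$ names remain after the last epoch.

A process takes $\cO(L)$ steps in each epoch from which it moves on, and $\cO(\log k)$ steps in at most one other epoch.
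The values of $L$ decrease geometrically, so the total is $\cO(\log U)$.
An epoch has $\cO(k2^L)$ registers, and these numbers sum to $\cO(\sqrt{kU})$.
\end{proof}

\paragraph{Combining the phases.}
We first treat an unknown range of original names.

\begin{theorem}
\label{thm:unbounded}
For each fixed $\eps>0$ and known $k$, up to $k$ processes with arbitrarily large original names can acquire distinct names in a range of size $\cO(k)$, in $\cO(k)$ local steps, using $\cO(k^{1+\eps})$ registers.
\end{theorem}

\begin{proof}
Run \textsc{Tree-Rename} with $m=1$, so that the functions $h_t$ are constant and the code does not refer to $N$.
Then run \textsc{Pack} on the resulting $\cO(k^{1+\eps/2})$ names.
The bounds follow from Lemmas~\ref{lem:tree} and~\ref{lem:pack}.
\end{proof}

\begin{theorem}
\label{thm:upper}
For each $\eps>0$ there is a constant $C$ such that $T(k,N,M,r)=\cO(\Phi(k,N,M,r))$ whenever $Ck\le M\le\sqrt N$ and $r\ge Ck^{2+\eps}$.
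\end{theorem}

\begin{proof}
For large $C$, the bound $\cO(k)$ follows from Theorem~\ref{thm:unbounded}.
For the other bound we use three phases, on disjoint sets of at most $r/3$ registers each.

If $N>r$, then the first phase applies Lemma~\ref{lem:long}, and otherwise it does nothing.
The names now lie in $[N_1]$, where $N_1=\min\{N,r\}$.
We are done if $N_1\le M$, so assume $N_1>M$.

The second phase applies Lemma~\ref{lem:root} $s$ times, where
\[
s=\Bigl\lceil\frac1\ell\Bigl(1+\lg\frac{\lg N_1}{\lg M}\Bigr)\Bigr\rceil .
\]
After $i$ applications the names lie in $[k\mu_i]$, where $\mu_0=N_1/k$ and $\mu_{i+1}=A\mu_i^{2^{-\ell}}$.
By induction, $\mu_i\le A^2\mu_0^{2^{-i\ell}}$, and so $\mu_s\le A^2\sqrt M$.
The phase takes $\cO(s\ell)=\cO(\log k+\log\frac{\log N}{\log M})$ steps.
We have $A^2=\cO(k^{1/5})$ and $k\le\sqrt r$, so each application uses $\cO(Ak\sqrt{\mu_i})=\cO(A^2\sqrt{kr})=\cO(r^{0.85})$ registers.
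Since $s=\cO(\log\log r)$, the total is at most $r/3$ for large $C$.

The names now lie in $[kA^2\sqrt M]$, and we are done if $kA^2\le\sqrt M$.
Otherwise they lie in $[k^2A^4]$, and the third phase runs \textsc{Pack}.
It takes $\cO(\log k)$ steps, uses $\cO(k^{1.7})$ registers, and assigns at most $(c^2+1)k$ names.
For large $C$, the last two numbers are at most $r/3$ and $M$, respectively.

It remains to add the step bounds and to note that $\log k=\cO(d\log k/\log d)$.
\end{proof}

\section{Lower Bounds on Time}

In this section $N>M\ge k\ge2$, and $T$ stands for $T(k,N,M,r)$.
Suppose that an algorithm takes at most $t$ local steps.
We pad its programs with reads whose values are ignored.
On a sequence of read values that cannot occur with at most $k$ participants, we continue a program arbitrarily.
So we may assume that every process takes exactly $t$ steps and then chooses a name in $[M]$, whatever it reads.
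This lets us consider executions with any number of participants, although the names need be distinct only when there are at most $k$.

A set of steps of an execution is \emph{closed} if it contains, with each step, all earlier steps of the same process, and with each read, the last preceding write to the same register, if there is one.
The steps of a closed set, in their original order, form an execution in which every read returns the same value as before.
The \emph{past} of a process $p$ is the least closed set that contains its steps.
The \emph{support} of $p$ consists of $p$ and the processes that have a step in its past.

\begin{lemma}
\label{lem:support}
If $M+1$ processes choose names in an execution, then one of them has a support of size greater than $k/2$.
\end{lemma}

\begin{proof}
Two of them choose the same name.
The union of their pasts is closed, so it forms an execution in which they still choose the same name.
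This execution must have more than $k$ participants, and each participant belongs to one of the two supports.
\end{proof}

\paragraph{A lower bound for bounded memory.}
Fix a positive integer $b$, and let $q=(2b+1)(2r)^b$.
We construct an execution in blocks, each of which advances many processes by $b$ steps.
A block is performed by small teams that do not read from one another within the block.

Let $\Gamma$ be a configuration, and let $Q_0$ be a set of at least $q$ processes, each with at least $b$ steps left.
We plan $b$ \emph{moves}, without yet executing anything, and define sets $Q_0\supseteq Q_1\supseteq\cdots\supseteq Q_b$.
The plan prescribes the value of every read.
So when $i-1$ moves have been planned, each process in $Q_{i-1}$ has a determined next step.
Let $Q_i'$ be a largest subset of $Q_{i-1}$ whose next steps access the same register $R_i$ and are either all reads or all writes.
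There are three kinds of moves.
\begin{description}
\item[\sf Write:]
The steps are writes.
We designate $b$ processes of $Q_i'$ as \emph{reserves} for $R_i$, and postpone their writes.
The other processes of $Q_i'$ form $Q_i$.
\item[\sf Old read:]
The steps are reads, and no earlier move writes to $R_i$.
We prescribe the value that $R_i$ has in $\Gamma$, and set $Q_i=Q_i'$.
\item[\sf New read:]
The steps are reads, and some earlier move writes to $R_i$.
We choose a reserve for $R_i$ that has not been chosen before, and call it the \emph{helper} of move $i$.
We prescribe the value of its postponed write, and set $Q_i=Q_i'$.
\end{description}
We have $|Q_i|\ge|Q_{i-1}|/(2r)-b$.
By induction, $|Q_i|\ge(2b+1)(2r)^{b-i}-2b\ge1$, so there are always enough processes to designate the reserves.
There are fewer than $b$ new reads, so a helper can always be chosen.

Choose a \emph{leader} in $Q_b$.
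The leader and the helpers form a \emph{team for $\Gamma$}, which has at most $b+1$ members.
The other processes of $Q_0$ take no part in it.
The team performs move $i$ as follows, with no other steps in between: the helper of the move writes, if there is one, and then each member in $Q_i$ takes one step.
A new read then returns its prescribed value, whatever other processes do between the moves.
Hence the team follows its plan as long as its old reads return their prescribed values.

\begin{lemma}
\label{lem:schedule}
Given $n$ disjoint teams for $\Gamma$, there is an execution from $\Gamma$ in which at least $n/b!$ of them perform all their moves as planned, no other process takes a step, and no old read is preceded by a write to its register.
\end{lemma}

\begin{proof}
Each team lists the registers of its plan.
First come those that it writes, in the order of their first writes, and then those that it only reads, in any order.
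A list has at most $b$ entries, so a random linear order of all the registers agrees with it with probability at least $1/b!$.
Fix an order $\prec$ that agrees with the lists of at least $n/b!$ teams, and keep only these teams.

A team \emph{pauses} before each move that is its first write to some register.
We begin by running each team until it pauses or finishes; nothing is written meanwhile.
Then there is one stage for each register $R$, in the order $\prec$.
In this stage, the teams that are paused before a write to $R$ are resumed one after another, each until it pauses again or finishes.
The first writes of a team are increasing in $\prec$, so every team finishes.

Up to the end of the stage of $R$, only registers $R'\preceq R$ are written.
This includes the writes of helpers, since a helper writes to a register that its team has already written.
Consider an old read of a register $R''$ in the stage of $R$.
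The team has written $R$ and has not yet written $R''$.
So $R$ precedes $R''$ on its list, which gives $R\prec R''$.
Hence nobody has written $R''$.
By induction along this schedule, all moves go as planned.
\end{proof}

\begin{lemma}
\label{lem:block}
Consider a finite execution in which every support has size at most $z$.
Let $P$ be a set of at least $2q$ processes, each with at least $b$ steps left.
The execution has an extension in which every support has size at most $(b+1)z$ and at least $|P|/(2(b+1)!)$ processes of $P$ take exactly $b$ further steps.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the final configuration.
While at least $q$ processes of $P$ belong to no team, form a team for $\Gamma$ from them.
This gives at least $(|P|-q)/(b+1)\ge|P|/(2(b+1))$ disjoint teams.
Extend the execution by Lemma~\ref{lem:schedule}.
The leaders of the teams that run take exactly $b$ steps each, and there are as many of them as claimed.

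The support of a process that takes no new step does not change.
Consider a team that runs.
Let $Y$ consist of its members and, for each of its old reads, the last process to write that register before $\Gamma$, if there is one.
Apart from the leader, each move contributes at most one process to $Y$, which is either a helper or such a writer.
So $|Y|\le b+1$.

Take the pasts of the processes in $Y$ as they were before the extension, and add the new steps of the team.
This set is closed, because a new read reads from a helper of the team, and an old read reads from the last write before $\Gamma$ or returns the initial value.
The set contains all steps of the members, and it involves at most $(b+1)z$ processes.
\end{proof}

The number of registers affects only the threshold $2q$ in Lemma~\ref{lem:block}.
The fraction of $P$ that advances does not depend on $r$, and this is why the block can be repeated.

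\begin{theorem}
\label{thm:blocks}
Let $b$ and $j$ be positive integers such that
\[
k\ge2(b+1)^j\qquad\text{and}\qquad N\ge(b+1)^{(b+1)j}\cdot\max\{M+1,(12r)^b\}.
\]
Then $T>bj$.
\end{theorem}

\begin{proof}
Suppose that every process takes exactly $bj$ steps.
Start with the empty execution and $P=[N]$.
Apply Lemma~\ref{lem:block} $j$ times, each time replacing $P$ by the processes that advanced by $b$ steps.
Since $2(b+1)!\le(b+1)^{b+1}$, the size of $P$ never falls below $\max\{M+1,(12r)^b\}$.
The lemma remains applicable, because $2q=(4b+2)(2r)^b\le(12r)^b$.
In the end, at least $M+1$ processes have chosen names, and all supports have size at most $(b+1)^j\le k/2$.
This contradicts Lemma~\ref{lem:support}.
\end{proof}

\paragraph{Lower bounds for any amount of memory.}
The next two bounds hold for every $r$.
The first uses the doubling argument of~\cite{AACGG,Jayanti}, and the second uses the erasing technique of~\cite{AF,KA}.

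\begin{lemma}
\label{lem:logk}
We have $T\ge\lfloor\lg k\rfloor$.
\end{lemma}

\begin{proof}
Suppose that every process takes exactly $t=\lfloor\lg k\rfloor-1$ steps.
Run $M+1$ processes in $t$ rounds.
In a round each process takes one step, and the reads precede the writes.
A read depends only on a write from an earlier round, so the largest size of a support at most doubles in a round.
It ends at most $2^t\le k/2$, contrary to Lemma~\ref{lem:support}.
\end{proof}

\begin{lemma}
\label{lem:loglog}
We have $T>\min\{k-2,\lfloor\log_4\log_{M+1}N\rfloor\}$.
\end{lemma}

\begin{proof}
Let $t$ be the minimum, and suppose that every process takes exactly $t$ steps.
For $i=0,\ldots,t$, we construct an execution whose participants are either \emph{active} or \emph{retired}, with these properties:
\begin{enumerate}[nosep,label=\arabic*)]
\item at least $(M+1)^{4^{t-i}}$ processes are active, each has taken $i$ steps, and at most $i$ are retired;
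\item no process has read from an active process other than itself;
\item for each register, the writes to it that are neither by a retired process nor followed by a write of a retired process to it are all by one process.
\end{enumerate}
If there are such writes, then we call that process the \emph{owner} of the register.
By 2), we may \emph{erase} an active process, which means deleting it and all its steps, without changing what the others read.
Erasing preserves 2) and 3) and creates no new owners.
For $i=0$, all $N$ processes are active.

Let $i<t$, and let $n\ge(M+1)^4\ge81$ processes be active.
Join each active process to the owner of the register that it accesses next, if this is another process.
Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is $3$-colorable.
Erase the active processes outside a largest color class.
Now no active process is about to access a register owned by another.

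Either at least $\sqrt{n/3}$ active processes are about to access pairwise distinct registers, or at least $\sqrt{n/3}$ are about to access the same register.
Keep such a set and erase the other active processes.
In the former case, let each take its step.
In the latter case, let the readers go first and then the writers, and retire the last writer, if there is one.
Properties 2) and 3) are preserved in both cases.
At least $\sqrt{n/3}-1\ge n^{1/4}$ processes stay active, which gives 1).

For $i=t$, two active processes have chosen the same name.
Erasing the other active processes leaves at most $t+2\le k$ participants, which is a contradiction.
\end{proof}

\paragraph{Matching the upper bound.}
We now put the three lower bounds together.

\begin{theorem}
\label{thm:lower}
If $2\le k\le M\le\sqrt N$ and $r\ge k$, then $T(k,N,M,r)=\Omega(\Phi(k,N,M,r))$, with an absolute implied constant.
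\end{theorem}

\begin{proof}
Lemma~\ref{lem:loglog} gives $T=\Omega(\min\{k,\lg\frac{\lg N}{\lg M}\})$.
So it suffices to show $T=\Omega(\min\{k,d\lg k/\lg d\})$.
If $d<6$ or $k<4$, then this follows from Lemma~\ref{lem:logk}.
Otherwise, define the positive integers
\[
b=\min\{\lfloor d/6\rfloor,\lfloor k/2\rfloor-1\},\qquad j=\lfloor\log_{b+1}(k/2)\rfloor .
\]
Then $k\ge2(b+1)^j$.
Since $r\ge k\ge4$ and $N=r^d$, we have $(12r)^b\le r^{3b}\le\sqrt N$.
We also have $M+1\le2\sqrt N$, and
\[
(b+1)^{(b+1)j}\le(k/2)^{2b}\le r^{2b}/2\le\sqrt N/2 .
\]
Theorem~\ref{thm:blocks} therefore gives $T>bj$.
This is $\Omega(k)$ if $b=\lfloor k/2\rfloor-1$, and it is $\Omega(d\lg k/\lg d)$ if $b=\lfloor d/6\rfloor$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.
The two ends of the tradeoff are as follows.

\begin{corollary}
There is a constant $C$ such that the following holds for $k\ge C^2$, $M=Ck$ and $N\ge k^6$.
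If $r=k^3$, then $T=\Theta(\min\{k,\log N/\log\log_kN\})$.
If $r\ge\max\{k^3,N^\gamma\}$, for a fixed $\gamma>0$, then $T=\Theta(\min\{k,\log k+\log\log N\})$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\eps=1/2$ and an integer $C$.
In the first case $d=\frac13\log_kN$, and the term $\lg\frac{\lg N}{\lg M}=\cO(\log d)$ is absorbed by $d\lg k/\lg d=\Theta(\log N/\log\log_kN)$.
In the second case $d=\Theta(1)$, and $\lg k+\lg\frac{\lg N}{\lg M}=\Theta(\log k+\log\log N)$.
\end{proof}

Theorem~\ref{thm:lower} also covers $k\le r<Ck^{2+\eps}$ and $2k-1\le M<Ck$, where Theorem~\ref{thm:upper} does not apply.
We do not know whether $\cO(\Phi)$ steps can always be achieved with $\cO(k^{1+\eps})$ registers, or with $2k-1$ names.

\end{document}
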